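\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\by}{{\boldsymbol y}}
\newcommand{\bz}{{\boldsymbol z}}
\newcommand{\beps}{{\boldsymbol \epsilon}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\f}{{\operatorname{f}}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Lower bounds on the negative part of minimum-entropy causality spectra for two scalar signals with feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimum-entropy (ME) formulation of Granger causality compares the power spectrum of a signal with that of a causal regression residual. Unlike Geweke's spectral measure, the result can be negative. This work shows that for two scalar signals no pair of nonzero, stable, strictly causal filters gives a nonnegative measure in both directions, and it determines how small the negative part can be.
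For a vector autoregressive (VAR) model with stably invertible diagonal entries, one of the two ME spectra falls to $-|a_{xy}a_{yx}|/4$ or lower, where $a_{xy}$ and $a_{yx}$ are the first nonzero cross coefficients. The constant $1/4$ is optimal.
For arbitrary filters, the exact trade-off is found between the depth of the negative part and the geometric mean $\kappa$ of the loop gain. The least possible negative area is $\exp(-(2\pi+o(1))/\sqrt\kappa)$ as $\kappa\to0$.
For the ME spectra of such VAR models of order $n$, with Granger causality measures at least $g_1$ and $g_2$, the least depth is $(\pi^2g_1g_2/16n^2)^n$ to within a factor $4+o(1)$ as $n\to\infty$.
The lower bounds extend to the conditional measures based on separate and joint entropy minimization.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Granger causality measure (GCM) and its conditional version (cGCM) are standard tools for finding directed interactions between time series \cite{Granger,Geweke82,Geweke84}. Their frequency-domain versions are of particular interest for neural signals, and their interpretation has been debated \cite{Chicharro,Stokes,Barnett}. Geweke's spectral measure is nonnegative and, under a side condition on the model, averages to the GCM, but it is not defined through a regression residual. Hosoya's measure \cite{Hosoya} is a nonnegative comparison of two power spectral density (PSD) functions, but its mean can be smaller than the GCM.

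Ning and Rathi \cite{NingRathi} proposed to filter the past of $\by$ so that the residual of $\bx$ has minimum entropy (ME), and to use the log ratio of the PSDs of $\bx$ and of this residual. When the diagonal entries of the vector autoregressive (VAR) model are stably invertible, this ME spectrum averages to the GCM. Ning \cite{Ning} derived three conditional versions and applied them to brain networks. The price is that ME spectra can be negative. In \cite{Ning} the meaning of the negative values is left open, with the suggestion that they reflect the passband of the signals. It is natural to ask whether another filter could remove them, possibly at some cost in entropy, and how small they can be made.

This work answers both questions for two scalar signals. Let $\delta$ be the depth of the negative part of the smaller of the two spectra. Statements about ME spectra assume stable invertibility, as in \cite{Ning}.
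\begin{itemize}
\item Any two nonzero, stable, strictly causal filters have $\delta>0$. Proposition \ref{prop:depth} bounds $\delta$ from below in terms of the loop gain, and also in terms of the overlap of the two spectra. For ME spectra it gives $\delta\geq|a_{xy}a_{yx}|/4$ at every model order.
\item Proposition \ref{prop:area} bounds the area of the negative part from below.
\item Proposition \ref{prop:sharp} shows that the depth bounds, and the exponent in the area bound, are optimal. They are approached by ME spectra of finite-order VAR models.
\item Proposition \ref{prop:order} bounds the depth of ME spectra using only the two GCMs and the model order. For weak coupling or high order the bound is tight up to a constant factor.
\end{itemize}
The lower bounds apply to two of the three conditional measures, including the one recommended in \cite{Ning}. An example shows that the third is exempt. To the best of our knowledge, earlier work records only that negative values can occur, and gives no lower bound on them. They belong to the exact model, and so differ from the negative estimates caused by fitting full and reduced models separately \cite{Gutknecht}.

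Several ideas used here come from elsewhere. The bounds are related to the waterbed effects of control and filtering theory \cite{Seron}. Those usually arise from specified poles, zeros or delays of a plant, whereas the bounds here hold for every joint spectrum and come from the pair of filters. Conformal maps of the region allowed to a feedback loop were used for gain margins in \cite{Khargonekar}. Products of discs in the complex plane are studied in \cite{Farouki}. The rearrangement step in Proposition \ref{prop:order} follows an idea of Baernstein \cite{Baernstein}. Proposition \ref{prop:winding}, which identifies a direction that must be negative, is essentially Poreda's criterion \cite{Poreda} in the present setting.

Section \ref{sec:background} fixes notation. Section \ref{sec:bounds} derives the lower bounds, and Section \ref{sec:examples} gives two examples. Sections \ref{sec:discussion} and \ref{sec:conclusions} contain the discussion and conclusions. The constructions that prove sharpness are in the Appendix.

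\section{On causal filters and ME spectra}\label{sec:background}

\subsection{Notation}

Let $\D$ be the open unit disc, and let $\av{g}=\frac1{2\pi}\int_{-\pi}^{\pi}g\,d\theta$, where functions of $\zeta$ are evaluated at $\zeta=e^{i\theta}$. A \emph{filter} is a bounded analytic function on $\D$ that has real Taylor coefficients and vanishes at $0$. Thus filters are stable and strictly causal. Standard facts on bounded analytic functions, potential theory and conformal maps are taken from \cite{Garnett,Ransford,Pommerenke}.

Let $\bx,\by$ be real scalar jointly stationary processes whose joint PSD is continuous and positive definite, and let $L$ be the lag operator. For filters $F$ and $K$, define
\begin{align}
\f_F=\ln\frac{S_\bx}{S_{\bx-F(L)\by}},\qquad
\f_K=\ln\frac{S_\by}{S_{\by-K(L)\bx}},\qquad
m=\min(\f_F,\f_K).
\end{align}
The \emph{depth} and the \emph{area} of the negative part are
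\begin{align}
\delta=\operatorname*{ess\,sup}_\theta\,\max(-m,0),\qquad \cA=\av{\max(-m,0)},
\end{align}
and $\av m$ is called the \emph{overlap}. The loop transfer function and its mean gain are
\begin{align}
\ell=FK,\qquad \kappa=\exp\av{\ln|\ell|}.
\end{align}
If both filters are nonzero, Jensen's inequality shows that $\kappa$ is at least the modulus of the first nonzero Taylor coefficient of $\ell$. In particular $\kappa>0$. On the unit circle, $w=\sqrt\ell$ always denotes a root with $\re w\geq0$. The numbers $|1\pm w|$ depend continuously on $\ell$.

\subsection{ME spectra of a regular pair}

A Gaussian pair is called \emph{regular} if it has a VAR representation
\begin{align}
\begin{bmatrix}G_{xx}(L)&G_{xy}(L)\\ G_{yx}(L)&G_{yy}(L)\end{bmatrix}
\begin{bmatrix}\bx\\ \by\end{bmatrix}=\begin{bmatrix}\beps_x\\ \beps_y\end{bmatrix}
\end{align}
with a positive definite innovation covariance, where $G$ is rational without poles in $\overline\D$, $G(0)=I$, and $\det G$, $G_{xx}$, $G_{yy}$ have no zeros in $\overline\D$. The condition on $G_{xx}$ and $G_{yy}$ is the standing assumption of \cite{Ning}. Rescaling the signals changes neither the spectra nor $\ell$, so the innovations are taken to have unit variances and correlation $\rho\in(-1,1)$.

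The ME filters are $F=-G_{xy}/G_{xx}$ and $K=-G_{yx}/G_{yy}$, with residuals $G_{xx}^{-1}\beps_x$ and $G_{yy}^{-1}\beps_y$ \cite{NingRathi,Ning}. The quantities $m,\delta,\cA,\ell,\kappa$ \emph{of a regular pair} refer to these filters. Put
\[
p=-G_{xy}/G_{yy},\qquad q=-G_{yx}/G_{xx}.
\]
Then $\ell=pq$, and $1-\ell=\det G/(G_{xx}G_{yy})$ has no zeros in $\overline\D$. Solving the model gives $\bx=(\beps_x+p\beps_y)/(G_{xx}(1-\ell))$ and a similar formula for $\by$. Hence the ME spectra are
\begin{align}\label{eq:ME}
\f^{\rm Ent}_{\by\to\bx}=\ln\frac{1+2\rho\re p+|p|^2}{|1-\ell|^2},\qquad
\f^{\rm Ent}_{\bx\to\by}=\ln\frac{1+2\rho\re q+|q|^2}{|1-\ell|^2}.
\end{align}
Their means are the GCMs. Since $\av{\ln|1-\ell|}=0$,
\begin{align}\label{eq:GCM}
\F_{\by\to\bx}=\av{\ln(1+2\rho\re p+|p|^2)},
\end{align}
and likewise for $\F_{\bx\to\by}$ with $q$.

The pair has \emph{degree at most $n$} if $p$ and $q$ are ratios of polynomials of degree at most $n$. This holds for a VAR($n$) model. Passing $\bx$ or $\by$ through a stable and stably invertible rational transfer function, equal to $1$ at the origin, multiplies a column of $G$ by a scalar function. It therefore leaves $p,q,\rho$ and the ME spectra unchanged. This is the analogue of a known invariance of Geweke's measures \cite{Solo}.

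\section{Lower bounds on the negative part}\label{sec:bounds}

\subsection{A constraint at each frequency}

The following lemma removes the joint spectrum from the problem.

\begin{lemma}\label{lem:point}
For any filters $F,K$ and almost every $\theta$,
\begin{align}\label{eq:point}
m\leq-2\ln|1-w|.
\end{align}
\end{lemma}

\begin{proof}
Let $u=F\sqrt{S_\by/S_\bx}$, $v=K\sqrt{S_\bx/S_\by}$ and $c=S_{\bx\by}/\sqrt{S_\bx S_\by}$. Then $uv=\ell$, $|c|\leq1$, and
\[
e^{-\f_F}=1-2\re(u\bar c)+|u|^2,\qquad e^{-\f_K}=1-2\re(vc)+|v|^2.
\]
If $uv=0$, one of these equals $1$ and the claim follows. Otherwise rotate $u$ and $v$ in opposite directions so that $c\geq0$, and write $u=se^{i\phi}$, $v=te^{i\psi}$ with $s,t>0$. Averaging the two identities with weights $t/(s+t)$ and $s/(s+t)$ gives
\[
e^{-m}\geq1-\frac{2cst}{s+t}(\cos\phi+\cos\psi)+st.
\]
Now $2cst/(s+t)\leq\sqrt{st}$ and $\cos\phi+\cos\psi\leq2|\cos\frac{\phi+\psi}2|$. So the right side is at least $1-2\re w+|w|^2$.
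\end{proof}

If $m\geq0$, the lemma confines $\ell$ to the cardioid $\{w^2:|1-w|\leq1\}$. Strict causality puts $\ell(0)$ at the cusp, which is a boundary point, and this forces $\ell\equiv0$. The next two subsections make this argument quantitative.

\subsection{The depth}

For $d>0$, define $\alpha\in(0,\pi/2)$ by $\cos\alpha=e^{-d/2}$, and let
\begin{align}\label{eq:RPsi}
\begin{gathered}
\lambda=\tan\frac{\pi(\pi-2\alpha)}{4(\pi-\alpha)},\\
R(d)=4\Big(1-\frac\alpha\pi\Big)^2(e^d-1),\qquad
\Psi(d)=4\ln\frac1\lambda-d.
\end{gathered}
\end{align}
As $d\to0$, $R(d)\sim4d$ and $\Psi(d)\sim2\sqrt d$. As $d\to\infty$, $R(d)\sim e^d$ and $\Psi(d)=d+o(1)$.

\begin{prop}\label{prop:depth}
Let $F,K$ be filters with $\delta\leq d$, where $d>0$. Then
\begin{align}\label{eq:depth}
\kappa\leq R(d),\qquad \av m\leq\Psi(d).
\end{align}
In particular, any two filters satisfy $e^\delta-1\geq\kappa/4$, so $\delta>0$ if both are nonzero. For a regular pair in which $G_{xy}$ and $G_{yx}$ are nonzero, with first nonzero Taylor coefficients $a_{xy}$ and $a_{yx}$,
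\begin{align}\label{eq:quarter}
\delta\geq\tfrac14|a_{xy}a_{yx}|.
\end{align}
\end{prop}

\begin{proof}
Let $U_d$ be the union of the open discs of radius $e^{d/2}$ centered at $1$ and $-1$. Its boundary consists of two circular arcs that join $\pm i\tan\alpha$ and pass through $\pm(1+\sec\alpha)$. The function
\begin{align}\label{eq:phi}
\varphi(s)=\tan\alpha\,\tan\Big(2\Big(1-\frac\alpha\pi\Big)\arctan s\Big)
\end{align}
maps $\D$ conformally onto $U_d$. Indeed, the argument of the outer tangent fills the vertical strip of half-width $(\pi-\alpha)/2$. The tangent maps the edges of this strip to circular arcs joining $\pm i$, and $\tan\alpha\tan\frac{\pi-\alpha}2=1+\sec\alpha$. The map $\varphi$ is odd, extends to a homeomorphism of the closures, and satisfies
\[
\varphi'(0)^2=R(d),\qquad \varphi(\lambda)=1.
\]
Define $\Phi$ by $\Phi(s^2)=\varphi(s)^2$. It is continuous and injective on $\overline\D$, and maps $\D$ conformally onto the Jordan domain $V=\{w^2:w\in U_d\}$.

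By Lemma \ref{lem:point}, the boundary values of $\ell$ lie in $\overline V$. This set is polynomially convex, so the maximum principle gives $\ell(\D)\subset\overline V$. Since $\ell$ is zero or an open map, $\ell(\D)\subset V$. Thus $\ell=\Phi\circ\omega$ with $\omega:\D\to\D$ analytic and $\omega(0)=0$.

The function $\Phi(s)/s$ is continuous and has no zeros on $\overline\D$. Hence, for $\ell\not\equiv0$,
\begin{align}\label{eq:logell}
\av{\ln|\ell|}=\av{\ln|\omega|}+\ln\Phi'(0).
\end{align}
This is at most $\ln R(d)$, which proves the first bound.

For the second bound, let
\begin{align}\label{eq:B}
B(s)=\frac{\lambda^2-s}{1-\lambda^2s}.
\end{align}
The quotient $B(s^2)/(1-\varphi(s))$ is analytic in $\D$ and continuous on $\overline\D$. Its modulus is at most $e^{-d/2}$ on the circle, and hence everywhere. Taking $s=\varphi^{-1}(w)$, for which $s^2=\omega$, gives $|1-w|\geq e^{d/2}|B(\omega)|$. Lemma \ref{lem:point} and Jensen's inequality now yield
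\[
\av m\leq-d-2\av{\ln|B(\omega)|}\leq-d-2\ln B(0)=\Psi(d).
\]
Letting $d\downarrow\delta$ in $\kappa\leq R(d)\leq4(e^d-1)$ gives $e^\delta-1\geq\kappa/4$.

For a regular pair, $h=\ln(1-\ell)$ is analytic in $\D$ with $h(0)=0$. The domain $V$ omits $(-\infty,1-e^d]$, so $h$ omits $[d,\infty)$. Therefore $\sqrt{1-h/d}$ has positive real part and equals $1$ at the origin. Its first nonconstant term has coefficient $a_{xy}a_{yx}/(2d)$. Carath\'eodory's inequality bounds the modulus of this coefficient by $2$, and $d\downarrow\delta$ gives Eq. \eqref{eq:quarter}.
\end{proof}

If the two ME spectra coincide, as they do for a symmetric pair, the overlap is the common GCM $\F$. Then $\delta\geq(\frac14-o(1))\F^2$ as $\F\to0$, and $\delta\geq\F-o(1)$ as $\F\to\infty$. A strong symmetric connection thus has a trough that is asymptotically at least as deep as its mean is high.

\subsection{The area}

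A negative part might be deep but narrow. Its area is also bounded from below.

\begin{prop}\label{prop:area}
If two filters satisfy $\kappa\geq\kappa_0$, where $0<\kappa_0\leq4$, then
\begin{align}\label{eq:area}
\cA\geq\tfrac13\,\kappa_0^{1/4}\exp\big(-2\pi/\sqrt{\kappa_0}\big).
\end{align}
\end{prop}

\begin{proof}
Let $\gamma_t=\frac12+it$. The boundary of the strip $|\re\gamma|<\frac12$ consists of the points $\pm\gamma_t$, and harmonic measure at $0$ has density $1/(2\cosh\pi t)$ on each line. If $\xi$ lies outside the open strip, the mean of $\ln|\gamma-\xi|$ for this measure is $\ln|\xi|$. If $0\leq\re\xi<\frac12$, then $|\gamma-\xi|\leq|\gamma-(1-\bar\xi)|$ on the closed strip, so the mean is at most $\ln|1-\xi|$. Take $\xi=1/w$, which is finite almost everywhere. In both cases,
\[
\int_{-\infty}^{\infty}\frac{\ln|1-\gamma_t^2\ell|}{\cosh\pi t}\,dt\leq2\max(\ln|1-w|,0)\leq\max(-m,0),
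\]
where the last step is Lemma \ref{lem:point}.

Put $J(t)=\av{\ln|1-\gamma_t^2\ell|}$. Since $\ell(0)=0$, Jensen's inequality gives $J\geq0$. The integrand above has an integrable upper bound, so the order of integration can be exchanged, and
\begin{align}\label{eq:J1}
\int_{-\infty}^\infty J(t)e^{-\pi|t|}\,dt\leq\int_{-\infty}^\infty\frac{J(t)}{\cosh\pi t}\,dt\leq\cA.
\end{align}

A segment of length $2T$ has logarithmic capacity $T/2$, and its equilibrium measure is the arcsine law. Thus, for every complex $\xi$,
\[
\frac1\pi\int_{-T}^T\frac{\ln|\gamma_t-\xi|}{\sqrt{T^2-t^2}}\,dt\geq\ln\frac T2.
\]
Apply this with $\xi=\pm1/w$, add, and average over $\theta$. With $T_0=2/\sqrt{\kappa_0}\geq1$, the result is
\begin{align}\label{eq:J2}
\int_{-T}^T\frac{J(t)}{\sqrt{T^2-t^2}}\,dt\geq\pi\ln\frac{\kappa T^2}4\geq2\pi\ln\frac T{T_0}.
\end{align}
Moreover,
\[
\int_{|t|}^\infty\frac{\sqrt T\,e^{-\pi T}}{\sqrt{T^2-t^2}}\,dT\leq\int_{|t|}^\infty\frac{e^{-\pi T}}{\sqrt{T-|t|}}\,dT=e^{-\pi|t|}.
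\]
Multiply Eq. \eqref{eq:J2} by $\sqrt Te^{-\pi T}$ and integrate over $T\geq T_0$. Since $J\geq0$, Eq. \eqref{eq:J1} gives
\[
\cA\geq2\pi\int_{T_0}^\infty\sqrt T\,e^{-\pi T}\ln\frac T{T_0}\,dT.
\]
For $T=T_0+s$, one has $\sqrt T\ln(T/T_0)\geq s/\sqrt T\geq T_0^{-1/2}se^{-s/2}$. Hence $\cA\geq2\pi(\pi+\frac12)^{-2}T_0^{-1/2}e^{-\pi T_0}$. Finally, $\sqrt2\,\pi(\pi+\frac12)^{-2}>\frac13$.
\end{proof}

\begin{remark}
Nonlinear prediction does not help for Gaussian signals. A time-invariant predictor of finite variance, based on the strict past of one signal, is the sum of a linear predictor and a remainder that is uncorrelated with both signals at all lags. The remainder only adds to the residual spectrum. If the depth is finite, the linear parts are bounded, and Eqs. \eqref{eq:depth} and \eqref{eq:area} hold with $\kappa$ computed from them.
\end{remark}

\subsection{Sharpness}

Eqs. \eqref{eq:depth} and \eqref{eq:area} allow arbitrary filters, but ME filters already reach these limits.

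\begin{prop}\label{prop:sharp}
The following hold for regular VAR models of finite but unrestricted order.
\begin{enumerate}
\item[(i)] For every $d>0$, the suprema of $\kappa$ and of $\av m$ over models with $\delta\leq d$ are $R(d)$ and $\Psi(d)$.
\item[(ii)] The infimum of $\delta/|a_{xy}a_{yx}|$ is $1/4$.
\item[(iii)] The infimum of $\cA$ over models with $\kappa\geq\kappa_0$ is $\exp(-(2\pi+o(1))/\sqrt{\kappa_0})$ as $\kappa_0\to0$.
\end{enumerate}
\end{prop}

The proof is in Appendix \ref{app:sharp}. It has to deal with two obstacles. Stability requires $\ell$ to omit the value $1$, which lies inside $V$. Also, the natural way to approach equality in Lemma \ref{lem:point} is to take $p=q=w$ and $\rho$ near $1$, but a nonzero filter has mean zero and cannot have nonnegative real part. A covering map removes the first obstacle. It also produces a narrow resonance, inside which $p$ and $q$ may depart freely from $w$.

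\subsection{A bound from the GCMs and the model order}

When the two directions use different frequency bands, $\kappa$ can be small although both GCMs are large. The model order limits how well the bands can be separated. Let $s_1=1$, and let $s_n=\sin(\pi/n)$ for $n\geq2$.

\begin{prop}\label{prop:order}
Every regular pair of degree at most $n$ satisfies
\begin{align}\label{eq:order}
e^\delta-1\geq\Big(\frac{s_n^2}{16}\,\F_{\by\to\bx}\,\F_{\bx\to\by}\Big)^n.
\end{align}
Conversely, let $g_1,g_2>0$ and $n\geq1$ vary so that $\max(g_1,g_2)^2/n\to0$. Then there are eventually regular VAR($n$) models with $\F_{\by\to\bx}\geq g_1$, $\F_{\bx\to\by}\geq g_2$ and
\begin{align}\label{eq:order_upper}
e^\delta-1\leq(4+o(1))\Big(\frac{\sin^2(\pi/2n)}4\,g_1g_2\Big)^n.
\end{align}
\end{prop}

Up to a factor $1+o(1)$, the ratio of the two bounds is $16$ for $n=1$ and $4\cos^{-2n}(\pi/2n)\leq16$ for $n\geq2$. It tends to $4$ as $n\to\infty$.

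\begin{proof}
The converse is proved in Appendix \ref{app:order}. For Eq. \eqref{eq:order}, let $\mu=\exp\av{\ln|p|}$. It suffices to show that
\begin{align}\label{eq:mu}
\F_{\by\to\bx}\leq\frac4{s_n}\Big(\frac\mu2\Big)^{1/n}.
\end{align}
Indeed, the same bound then holds for $q$, the product of the two geometric means is $\kappa$, and $e^\delta-1\geq\kappa/4$. Assume $p\not\equiv0$.

Let $n\geq2$. Since $p(0)=0$, reflecting zeros in the unit circle gives, on that circle,
\[
|p|=\mu\,\frac{\prod_{j=1}^{n-1}|1-\beta_j\zeta|}{\prod_{j=1}^n|1-\alpha_j\zeta|},\qquad|\alpha_j|,|\beta_j|\leq1.
\]
Compare this with $P=\mu|1+\zeta|^{n-1}/|1-\zeta|^n$. By the Poisson formula in the variable $\beta_j$, the function $\ln|1-\beta_j\zeta|$ is an average of rotations of $\ln|1+\zeta|$. Likewise, $-\ln|1-\alpha_j\zeta|$ is an average of rotations of $-\ln|1-\zeta|$. Both comparison functions are even in $\theta$ and decrease on $[0,\pi]$. Therefore
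\[
\int_E\ln|p|\,d\theta\leq\int_{-|E|/2}^{|E|/2}\ln P\,d\theta
\]
for every measurable $E\subset[-\pi,\pi]$. Taking $E=\{\ln|p|>s\}$ gives $\av{(\ln|p|-s)_+}\leq\av{(\ln P-s)_+}$ for all real $s$. Since
\[
\ln(1+e^u)=\int_{-\infty}^\infty(u-s)_+\frac{e^s}{(1+e^s)^2}\,ds,
\]
Eq. \eqref{eq:GCM} yields $\F_{\by\to\bx}\leq2\av{\ln(1+|p|)}\leq2\av{\ln(1+P)}$.

With $t=\tan(\theta/2)>0$, one has $P=\frac\mu2\sqrt{1+t^2}\,t^{-n}$ and $d\theta=2\,dt/(1+t^2)$. The inequality $\ln(1+cX)\leq c\ln(1+X)$ for $c\geq1$, $X\geq0$ then gives
\[
\F_{\by\to\bx}\leq\frac4\pi\int_0^\infty\ln\Big(1+\frac\mu2t^{-n}\Big)dt=\frac4{s_n}\Big(\frac\mu2\Big)^{1/n}.
\]
The last step uses the standard integral
\begin{align}\label{eq:mellin}
\int_0^\infty s^{k-1}\ln(1+s^{-N})\,ds=\frac\pi{k\sin(k\pi/N)},\qquad0<k<N.
\end{align}

For $n=1$, write $p=\pm\mu\zeta/(1-a\zeta)$ with $-1<a<1$. The function $|1-a\zeta|^2(1+2\rho\re p+|p|^2)$ is a positive even trigonometric polynomial of degree at most one. It equals $|c_0+c_1\zeta|^2$ for real $c_0>|c_1|$, and $\F_{\by\to\bx}=2\ln c_0$. Evaluating at $\zeta=\pm1$ gives $c_0\pm c_1\leq1\mp a+\mu$. So $c_0\leq1+\mu$ and $\F_{\by\to\bx}\leq2\mu$, which is Eq. \eqref{eq:mu}.
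\end{proof}

\subsection{The direction of the negative values}

The bounds above do not say which spectrum is negative. If the cross-spectrum has no zeros, its winding number gives an answer. This number is the mean slope of the phase, a relative of the phase slope index \cite{Nolte}.

\begin{prop}\label{prop:winding}
Suppose that the cross-spectrum $S_{\bx\by}$ of a regular pair has no zeros on the unit circle, and let $\nu$ be its winding number about $0$. If $\nu\geq1$, some filter has $\f_F>0$ at every frequency. If $\nu\leq0$, every nonzero filter has $\f_F<0$ on a set of positive measure.
\end{prop}

\begin{proof}
Write $S_{\bx\by}=\pm\zeta^\nu\exp(\sum_{j\in\mathbb Z}k_j\zeta^j)$, where the $k_j$ are real and decay exponentially. The function $h=\sum_{j\geq1}(k_j-k_{-j})\zeta^j$ has the same imaginary part on the circle as this exponent. If $\nu\geq1$, the filter $F=\pm\varepsilon\zeta^\nu e^h$ makes $F\overline{S_{\bx\by}}$ positive. Then
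\[
S_{\bx-F(L)\by}-S_\bx=-2\re(F\overline{S_{\bx\by}})+|F|^2S_\by
\]
is negative for small $\varepsilon>0$.

If $\nu\leq0$, there is a positive continuous weight $W$ with $W\overline{S_{\bx\by}}=\pm\zeta^{-\nu}e^{-h}$. This function is analytic in $\D$, so $\av{WF\overline{S_{\bx\by}}}=0$ for every filter. Hence $\av{W(S_{\bx-F(L)\by}-S_\bx)}=\av{W|F|^2S_\by}>0$ when $F\not\equiv0$.
\end{proof}

For the opposite direction, $\nu$ is replaced by $-\nu$. The proposition also covers one-way connections. If $G_{yx}=0$, then $S_{\bx\by}=(\rho+p)/(G_{xx}\overline{G_{yy}})$, and $\nu=0$ whenever $|p|<|\rho|$ on the circle. So a nonzero connection that is weak relative to the innovation correlation has a negative ME spectrum somewhere, and no other nonzero filter avoids this.

\subsection{Conditional measures}

Let $\bz$ be a third process of any dimension, and let $\bx||\bz$ denote the ME residual of $\bx$ given the past of $\bz$. In \cite{Ning}, the spectra $\f^{\rm SEnt}_{\by\to\bx|\bz}$ and $\f^{\rm SEnt}_{\bx\to\by|\bz}$ are the ME spectra of the pair $(\bx||\bz;\by||\bz)$. The two JEnt spectra are the ME spectra of the joint residual $(\bx;\by)||\bz$. Their means are the cGCMs $\F^{\rm SEnt}$ and $\F^{\rm JEnt}$.

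\begin{prop}\label{prop:cond}
Let $(\bx;\by;\bz)$ be a stable Gaussian VAR($n$) process with scalar $\bx,\by$ and a positive definite innovation covariance. Assume, as in \cite{Ning}, that the diagonal blocks of the VAR filters of the process, its subprocesses and the two residual pairs are stably invertible. Then Propositions \ref{prop:depth} and \ref{prop:area} apply to both residual pairs, and their depths satisfy
\begin{align*}
e^{\delta^{\rm JEnt}}-1&\geq\Big(\frac{s_n^2}{16}\F^{\rm JEnt}_{\by\to\bx|\bz}\F^{\rm JEnt}_{\bx\to\by|\bz}\Big)^{n},\\
e^{\delta^{\rm SEnt}}-1&\geq\Big(\frac{s_{2n}^2}{16}\F^{\rm SEnt}_{\by\to\bx|\bz}\F^{\rm SEnt}_{\bx\to\by|\bz}\Big)^{2n}.
\end{align*}
\end{prop}

\begin{proof}
Both pairs are regular, so only their degrees have to be bounded. The VAR filter of the joint residual is the $(\bx;\by)$ block of the full filter \cite{Ning}. It has order $n$.

For the separate residuals, let $\tilde\beps_x$ be the innovation of $\bx$ in $(\bx;\bz)$, and let $\check\beps_y$ be that of $\by$ in $(\by;\bz)$. The residuals are obtained from these by stable and stably invertible scalar transfer functions \cite{Ning}. It therefore suffices to consider $(\tilde\beps_x;\check\beps_y)$.

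Following the reduced state-space form in \cite{Gutknecht}, let $e_t\in\mathbb R^n$ be the error in estimating $(\by_{t-1},\ldots,\by_{t-n})$ from the values of $(\bx;\bz)$ before time $t$. Let $\beps_t$ be the innovation of the full process. By the VAR equations, the innovation of $(\bx;\bz)$ is a fixed linear function of $(e_t,\beps_t)$. So is the error in estimating $(\by_t,\ldots,\by_{t-n+1})$ from the same data. Subtracting its projection on that innovation gives $e_{t+1}$, which is again a fixed linear function of $(e_t,\beps_t)$.

Thus $\tilde\beps_x$ is the output of an $n$-state system driven by $\beps$, and the same holds for $\check\beps_y$. The pair has a model with $2n$ states, and so do its innovation form and the inverse of that form \cite{Kailath}. The entries of its VAR filter then have numerators and a common denominator of degree at most $2n$. Proposition \ref{prop:order} completes the proof.
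\end{proof}

The constants do not depend on the dimension of $\bz$. Under the same assumptions, \cite[Proposition 1 and the proof of Proposition 2]{Ning} shows that $\F^{\rm JEnt}_{\by\to\bx|\bz}\geq\F^{\rm SEnt}_{\by\to\bx|\bz}>0$ whenever the full model has a direct link from $\by$ to $\bx$. Every reciprocal link therefore produces negative values in both methods.

\section{Examples}\label{sec:examples}

\subsection{The standard conditional measure is exempt}

The third measure of \cite{Ning} is $\f^{\rm Std-Ent}_{\by\to\bx|\bz}=\ln(S_{\bx||\bz}/S_{\bx||\by\bz})$. Let $0<|b|<1$, let $\nu_1,\nu_2,\eta_1,\eta_2$ be independent standard Gaussian white noises, and put
\begin{align*}
\bz_{1,t}&=b\by_{t-1}+\nu_{1,t},&\bx_t&=\bz_{1,t}+\eta_{1,t},\\
\bz_{2,t}&=b\bx_{t-1}+\nu_{2,t},&\by_t&=\bz_{2,t}+\eta_{2,t}.
\end{align*}
This is a stable VAR(1) process with a reciprocal link. The variable
\[
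\bx_t-b\bz_{2,t-1}=b\eta_{2,t-1}+\nu_{1,t}+\eta_{1,t}
\]
is independent of the past of $(\bx;\bz)$. So it is the ME residual $\bx||\bz$, which is white with variance $2+b^2$. Similarly, $\bx||\by\bz=\nu_1+\eta_1$. By symmetry, both Std-Ent spectra equal the positive constant $\ln(1+b^2/2)$. Proposition \ref{prop:cond} cannot be extended to this measure.

\subsection{Negative values inside the passband}

Take $\rho=1/2$, as in the simulations of \cite{Ning}, and let
\[
\bx_t=\tfrac12\bx_{t-1}+b\by_{t-1}+\beps_{x,t},\qquad\by_t=\tfrac12\by_{t-1}+\beps_{y,t}.
\]
Both signals are low-pass for small $|b|$. Eq. \eqref{eq:ME} gives
\[
\f^{\rm Ent}_{\by\to\bx}(\theta)=\ln\Big(1+\frac{b(\cos\theta-\frac12+b)}{\frac54-\cos\theta}\Big).
\]
For small $b>0$, the negative values are at high frequencies, as observed in \cite{Ning}. For small $b<0$, they fill the band $\cos\theta>\frac12+|b|$ around the spectral peak. The mean over the detection band $[0,\pi/2]$ used in \cite{Ning} is $\frac4\pi\arctan(\frac12)\,b+O(b^2)$. In this model, the band mean ranks a weak negative connection below an absent one.

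\section{Discussion}\label{sec:discussion}

For a scalar pair with feedback, nonnegativity is incompatible with defining both spectra through causal regression residuals. Entropy minimization is not the cause, since any two nonzero filters meet the same obstruction. A negative value is therefore not by itself evidence of a poor model, and it need not mark a stopband. The lower bounds for Std-Ent fail, so the three conditional measures differ in this respect as well.

The results have several limitations.

The two signals must be scalar, as they are when each brain region is represented by one time series. For vector signals the measures are defined by determinants. Appending independent one-way pairs with flat ME spectra then adds arbitrary positive constants to both measures, and the negative values disappear.

The models in Proposition \ref{prop:sharp} have unrestricted order and innovation correlation close to one. Those in Proposition \ref{prop:order} have poles close to the unit circle. They show how far the bounds can be improved in general, and are not proposed as models of neural data. The exact constant in Proposition \ref{prop:order} and the prefactor in Proposition \ref{prop:area} are not determined here.

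Finally, all statements concern exact models. They apply to a fitted model that satisfies the assumptions, but they do not describe sampling error.

\section{Conclusions}\label{sec:conclusions}

Under the stable invertibility assumption of \cite{Ning}, the ME spectra of two scalar signals that drive each other cannot both be nonnegative. No other pair of nonzero, stable, strictly causal filters removes the negative values. Their least depth has been determined exactly in terms of the loop gain and the overlap, and their least area has been determined to leading exponential order for small loop gain. For ME spectra, the least depth in terms of the GCMs and the model order is now known up to a constant factor for weak coupling or high order. The lower bounds also hold for the separate and joint conditional measures in networks of any size.

\appendix

\section{Extremal VAR models}\label{app:sharp}

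The first step shows that ME spectra can nearly attain the bound of Lemma \ref{lem:point} outside one narrow resonance.

\begin{lemma}\label{lem:realize}
Let $\varepsilon>0$. Let $\ell$ be even and analytic on a neighborhood of $\overline\D$, with real coefficients and $\ell(0)=0$. Suppose that $\ell\neq0$ on the unit circle, $\ell\neq1$ on $\overline\D$, and $|1-\ell(1)|^2<1-e^{-\varepsilon}$. For every sufficiently small $\theta_0>0$, there is a regular finite-order VAR model with
\[
m\geq0\quad(|\theta|\leq\theta_0),\qquad m\geq-2\ln|1-\sqrt\ell|-2\varepsilon\quad(\theta_0\leq|\theta|\leq\pi).
\]
Its loop transfer function can be taken arbitrarily close to $\ell$, uniformly on $\overline\D$.
\end{lemma}

\begin{proof}
Let $\rho=e^{-\varepsilon}$, and take $\theta_0$ so small that $|1-\ell|^2<1-\rho$ for $|\theta|\leq\theta_0$. First a continuous function $p_0$ without zeros is constructed on $[\theta_0,\pi]$ such that
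\begin{align}\label{eq:p0}
\min\big(|1+p_0|^2,\ |1+\ell/p_0|^2\big)>\rho|1+w|^2.
\end{align}
The choice $p_0=w$ satisfies this inequality. It can be discontinuous only at the finitely many angles where $\ell=-t^2<0$. These are interior to the interval, since $|1-\ell|<1$ at both endpoints.

At such an angle, $|1+w|^2=1+t^2$ and the limiting values of $w$ lie in $\{it,-it\}$. The circle $\{s:|1+s|^2=1+t^2\}$ contains $\pm it$, avoids $0$, and is invariant under $s\mapsto-t^2/s$. Hence Eq. \eqref{eq:p0} holds for all nearby angles and all values of $p_0$ in a thin annulus about this circle. On a short interval around the angle, replace $w$ by a path in the annulus with the same endpoints. This gives $p_0$, with $p_0(\pi)=\sqrt{\ell(-1)}>0$.

Extend $p_0$ by conjugate symmetry to the arc $\theta_0\leq\theta\leq2\pi-\theta_0$. On this arc, $p_0=-\zeta e^{h_0}$ with $h_0$ continuous and $h_0(\bar\zeta)=\overline{h_0(\zeta)}$. By Mergelyan's theorem, $h_0$ is a uniform limit of polynomials on the arc, and by symmetry they can be taken real. For a close enough approximant $h$, the functions
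\[
p=-\zeta e^h,\qquad q=-\ell e^{-h}/\zeta
\]
satisfy Eq. \eqref{eq:p0} in place of $p_0$ and $\ell/p_0$. Both are analytic near $\overline\D$ and vanish at $0$, because $\ell$ vanishes there to second order. Also $pq=\ell$.

For every complex $s$,
\[
1+2\rho\re s+|s|^2=\rho|1+s|^2+(1-\rho)(1+|s|^2)\geq\max(\rho|1+s|^2,1-\rho).
\]
So both ratios in Eq. \eqref{eq:ME} exceed $1$ for $|\theta|\leq\theta_0$. On the remaining closed arc they exceed $\rho^2|1+w|^2/|1-\ell|^2=\rho^2/|1-w|^2$. These strict inequalities, and the condition $pq\neq1$ on $\overline\D$, survive when $p$ and $q$ are replaced by long Taylor polynomials. The model with $G_{xx}=G_{yy}=1$, $G_{xy}=-p$, $G_{yx}=-q$ and innovation correlation $\rho$ has the required properties.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
In view of Propositions \ref{prop:depth} and \ref{prop:area}, only constructions are needed.

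Let $U$ be a bounded simply connected domain that is symmetric in both axes and contains $0$ and $1$. Suppose that its Riemann map $\varphi$, with $\varphi(0)=0$ and $\varphi'(0)>0$, is continuous on $\overline\D$. Then $\varphi$ is odd with real coefficients, and $\lambda=\varphi^{-1}(1)\in(0,1)$. Define $\Phi(s^2)=\varphi(s)^2$, let $B$ be as in Eq. \eqref{eq:B}, and put $\sigma=-2\ln\lambda$. For $0<r\leq1$, set
\[
\Theta(s)=\exp\Big(-\sigma\frac{1+s}{1-s}\Big),\qquad\omega_r(\zeta)=B(\Theta(r\zeta^2)),\qquad\ell_r=\Phi\circ\omega_r.
\]
For $r<1$, the function $\ell_r$ is even and analytic near $\overline\D$, has real coefficients, and vanishes at $0$. It omits $1$ because $\Theta$ omits $0$. It has no zeros on the circle except for countably many $r$, and $\ell_r(1)\to1$ as $r\to1$. So for every $\varepsilon>0$, Lemma \ref{lem:realize} applies to $\ell_r$ along a sequence $r\to1$. Three limits are needed.

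(a) The mean gain of $\ell_r$ tends to $\varphi'(0)^2$. Indeed, the inner function $B\circ\Theta$ continues analytically across the circle except at $1$, where its radial limit is $\lambda^2\neq0$. It therefore has no singular factor and is a Blaschke product. Hence $\av{\ln|\omega_r|}\to0$, and Eq. \eqref{eq:logell} applies.

(b) By the chain rule, the coefficient of $\zeta^2$ in $\ell_r$ is $r\varphi'(0)^2\sigma/\sinh\sigma$, which tends to $\varphi'(0)^2\sigma/\sinh\sigma$.

(c) For continuous $\chi$ on $\overline\D$, $\av{\chi(\omega_r)}\to\av{\chi(e^{i\theta})}$. Indeed, $\omega_r\to\omega_1$ almost everywhere on the circle. The values of $\omega_1$ are uniformly distributed on the circle, because $|\omega_1|=1$ and $\av{\omega_1^j}=0$ for $j\geq1$.

\emph{Part (i).} Take $U=U_{d'}$ with $0<d'<d$, and let $2\varepsilon<d-d'$. Since $|1-\sqrt{\ell_r}|\leq e^{d'/2}$, the models from Lemma \ref{lem:realize} have $\delta\leq d$. By (a), their mean gains approach $R(d')$. The function
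\[
\chi(s)=d'+2\ln\frac{|B(s)|}{|1-\sqrt{\Phi(s)}|}
\]
extends continuously to $\overline\D$, since the simple zeros at $\lambda^2$ cancel. It vanishes on the circle. As $B$ is an involution, $\av{\ln|B(\omega_r)|}=\ln\Theta(0)=-\sigma$. By (c),
\[
\av{-2\ln|1-\sqrt{\ell_r}|}=2\sigma-d'+\av{\chi(\omega_r)}\longrightarrow\Psi(d').
\]
Choose $d'$ close to $d$, then $\varepsilon$ small, then $r$ close to $1$, and finally $\theta_0$ small. This makes $\kappa$ and $\av m$ arbitrarily close to $R(d)$ and $\Psi(d)$.

\emph{Part (ii).} By (b), the same models have $|a_{xy}a_{yx}|$ arbitrarily close to $R(d)\sigma/\sinh\sigma$, with $\sigma$ computed from Eq. \eqref{eq:RPsi}. As $d\to0$, $\sigma\to0$ and $R(d)/d\to4$.

\emph{Part (iii).} For $T>2$, consider the H-shaped set
\[
E_T=\{|\re\xi|=\tfrac12,\ |\im\xi|\leq T\}\cup\{|\re\xi|\leq\tfrac12,\ |\im\xi|\leq1\},
\]
and let $U=\{0\}\cup\{1/\xi:\xi\notin E_T\}$. This domain meets the conditions above, since its boundary is locally connected. Here $1/\varphi'(0)$ is the capacity of $E_T$. The set $E_T$ contains a segment of length $2T$ and lies in a rectangle with sides $1$ and $2T$. Its capacity is therefore $(\frac12+o(1))T$, and
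\begin{align}\label{eq:cap}
\varphi'(0)^2=(4+o(1))T^{-2}\qquad(T\to\infty).
\end{align}
For $w=1/\xi$,
\[
\min_\pm|1\pm w|^2=1+\frac{1-2|\re\xi|}{|\xi|^2}.
\]
This equals $1$ on the vertical sides of $E_T$, and is at most $2$ on the two horizontal sides. Let $v(\xi)$ be the harmonic measure of the horizontal sides in the complement of $E_T$. Apply (c) with $\chi(s)=2\max(\ln|1-\sqrt{\Phi(s)}|,0)$. Together with (a) and Lemma \ref{lem:realize}, this gives models with $\kappa$ arbitrarily close to $\varphi'(0)^2$ and $\cA\leq v(\infty)\ln2+3\varepsilon$, for any $\varepsilon>0$.

Let $M$ be the supremum of $v$ on the two cross-cuts $\im\xi=\pm(T-1)$, $|\re\xi|<\frac12$. By the maximum principle, $v\leq M$ at infinity and on the openings $\im\xi=\pm T$. In a half-strip of width one, the harmonic measure of the base at height $t$ is at most $\frac4\pi e^{-\pi t}$. Applying this to both ends of each channel of $E_T$ gives
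\[
M\leq\tfrac4\pi e^{-\pi(T-2)}+\tfrac4\pi e^{-\pi}M.
\]
Thus $v(\infty)\leq M=O(e^{-\pi T})$.

Fix $0<c<2$, and take $T=c/\sqrt{\kappa_0}$ and $\varepsilon=e^{-\pi T}$. For small $\kappa_0$, Eq. \eqref{eq:cap} gives models with $\kappa\geq\kappa_0$ and $\cA=O(e^{-\pi c/\sqrt{\kappa_0}})$. Letting $c\uparrow2$ completes the proof.
\end{proof}

\section{Models of a prescribed order}\label{app:order}

This section proves Eq. \eqref{eq:order_upper}. The construction puts one direction at low frequencies and the other at high frequencies. Fix $\varepsilon\in(0,1)$, and for $j=1,2$ let
\[
\eta_j=\tfrac12g_je^{\varepsilon/n}\sin\frac\pi{2n},\qquad\mu_j=2\eta_j^n.
\]
Put $\kappa=\mu_1\mu_2$, $r=1-\kappa$ and $\eta=\max(\eta_1,\eta_2)$. The assumption $\max(g_1,g_2)^2/n\to0$ gives $n\eta^2\to0$ and $\kappa\to0$. Take $\rho=0$ and
\[
G(\zeta)=\begin{bmatrix}(1+r\zeta)^n&-\mu_1\zeta(1+r\zeta)^{n-1}\\-\mu_2\zeta(1-r\zeta)^{n-1}&(1-r\zeta)^n\end{bmatrix}.
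\]
Then $\det G=(1-r^2\zeta^2)^{n-1}(1-(r^2+\kappa)\zeta^2)$. For $\kappa<1$, one has $r^2+\kappa<1$, so the model is regular.

The loop transfer function is $\ell=\kappa\zeta^2/(1-r^2\zeta^2)$. On the circle, $|1-\ell|$ is largest at $\zeta^2=-1$. The numerators in Eq. \eqref{eq:ME} are at least $1$, so
\begin{align}\label{eq:upper_delta}
e^\delta-1\leq\Big(1+\frac\kappa{1+r^2}\Big)^2-1=(4+o(1))e^{2\varepsilon}\Big(\frac{\sin^2(\pi/2n)}4g_1g_2\Big)^n.
\end{align}

It remains to bound the GCMs. For $t=\tan(\theta/2)\geq0$,
\[
\Big|\frac{1-r\zeta}{1+r\zeta}\Big|^2=\frac{(1-r)^2+(1+r)^2t^2}{(1+r)^2+(1-r)^2t^2}\leq(t+\kappa)^2.
\]
Since $|1+r\zeta|\leq2$, it follows that $|p|\geq(\eta_1/(t+\kappa))^n$. Substituting $s=(t+\kappa)/\eta_1$ in Eq. \eqref{eq:GCM} gives
\[
\F_{\by\to\bx}\geq\frac{2\eta_1}\pi\int_u^\infty\frac{\ln(1+s^{-2n})}{1+\eta_1^2s^2}\,ds,\qquad u=\frac\kappa{\eta_1}\leq4\eta^{2n-1}.
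\]
The integral equals $\pi/\sin(\pi/2n)-o(1)$. For $n=1$ this follows from dominated convergence. For $n\geq2$, Eq. \eqref{eq:mellin} shows that the deficit is at most
\[
\int_0^u\ln(1+s^{-2n})\,ds+\frac{\pi\eta_1^2}{3\sin(3\pi/2n)}=O\big(nu\ln(e/u)+n\eta^2\big)=O(n\eta^2).
\]
Since $\pi/\sin(\pi/2n)\geq2n$,
\[
\F_{\by\to\bx}\geq g_1e^{\varepsilon/n}\big(1-o(1)/n\big),
\]
which is eventually at least $g_1$. Replacing $\zeta$ by $-\zeta$ gives $\F_{\bx\to\by}\geq g_2$ in the same way. As $\varepsilon$ is arbitrary, Eq. \eqref{eq:upper_delta} proves Eq. \eqref{eq:order_upper}. \qed

\end{document}
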